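\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\FS}{\mathrm{FS}}

\title{\bf Sparse Portfolio Selection without Tail Conditions:\\ Optimal Estimation Error in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Guo and Wang bounded the error of the $l_1$-regularized sample average approximation for an expected-utility portfolio that holds $s$ out of $d$ assets. Their rate is $\sqrt{s\log(d/\delta)/n}$ at confidence $1-\delta$, and it requires every asset to be sub-Gaussian. We show that finite means are enough for a class of risk-averse utilities that includes the logarithmic, exponential and quadratic ones. A polynomial-time rule, which alternates forward selection with pruning, attains the smaller rate $\sqrt{\{s\log(ed/s)+\log(1/\delta)\}/n}$. The rule has no tuning parameter and returns a sparse portfolio. Apart from the curvature of the expected utility, the market enters the bound through one constant, which is always finite and involves only the assets held by the optimal portfolio. The result extends to optimal portfolios that are not sparse. A lower bound shows that the rate is minimax optimal and identifies the condition on the utility that a tail-free bound requires. In contrast, the $l_1$-regularized estimator can be inconsistent for every regularization parameter under any fixed number of bounded moments.
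\end{abstract}

\section{Introduction}

An investor who screens thousands of stocks has a short price history and wishes to hold only a few of them. The larger the universe, the more small companies it contains, and their prices occasionally jump. A fitted portfolio can mistake these jumps for skill. It is therefore useful to know whether the accuracy of a portfolio rule must depend on the tails of every asset that is screened.

\citet{DGW} studied this problem through expected utility maximization (EUM) and its sample average approximation (SAA). Their main result, their Theorem 2, concerns an $L$-Lipschitz concave utility, an $s$-sparse optimal portfolio $w^*$, and restricted strong convexity with constant $\kappa$. It assumes that each of the $d$ price relatives is $\sigma$-sub-Gaussian about a level $\nu$. For a regularization parameter of the order prescribed there, the $l_1$-regularized SAA solution from $n$ observations is stated to satisfy
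\begin{equation}\label{eq:old}
\|\hat w_n-w^*\|_2\lesssim \frac{(\nu\vee1)L\sigma}{\kappa}\sqrt{\frac{s\log(d/\delta)}{n}}
\end{equation}
with probability at least $1-\delta$. Their Russell 2000 study clips extreme prices before fitting, and they list sensitivity to extreme observations as a limitation.

Related bounds either restrict every coordinate or give up efficient computation. For Lipschitz losses with sub-Gaussian covariates, \citet{Dedieu} obtains the rate $\sqrt{s\log(d/s)\log(1/\delta)/n}$; see also \citet{ACL}. For mixture weights, which correspond to logarithmic utility, \citet{DS} obtain $\sqrt{s\log(d/\delta)/n}$ when all components are bounded above and below. Robust gradient methods weaken these requirements to moment bounds \citep{MG}. In particular, \citet{ZZZW} treat sparse logistic regression with two moments of every covariate and an effective sample size of $n/\log s$. On the other side, \citet{BB} and \citet{CLMQZ} give risk bounds for mixtures of arbitrary components, with the general guarantees resting on tests, tournaments or covers that are not designed to run in polynomial time. Rates for empirical risk minimization with bounded exp-concave losses, without sparsity, are in \citet{Mehta} and \citet{PZ}. This leaves the following question.
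\begin{center}
\emph{Can a sparse optimal portfolio be estimated at the optimal rate, in polynomial time,\\ when the assets are only known to have finite means?}
\end{center}

Theorem \ref{thm:main} answers it affirmatively. For the logarithmic and exponential utilities used by \citet{DGW}, it removes the sub-Gaussian assumption, replaces $s\log(d/\delta)$ by $s\log(ed/s)+\log(1/\delta)$, and needs no knowledge of $s$, $\kappa$ or $\delta$. To our knowledge, no earlier polynomial-time estimator attains this rate when coordinates may have infinite variance.

Several ingredients are borrowed. Greedy fitting of mixtures is due to \citet{LB}, and its fully corrective form is analyzed by \citet{SSZ}. These analyses rest on Maurey's sampling argument, and on bounded ratios or uniform smoothness. Penalized selection among greedy fits follows \citet{BCDD}, and restarting after sparsification follows \citet{GW} and \citet{JKT}. Our deviation bound uses the localized priors of \citet{Catoni}, together with a volume argument for convex sets of the kind used by \citet{Cover} and \citet{CLMQZ}. The step that joins these tools here is Lemma \ref{lem:fs}. It bounds the in-sample shortfall of forward selection by a sum of logarithms that involves only the assets held by $w^*$. Such a sum has exponential concentration under a first-moment condition.

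\section{Market Characteristics}

Let $X\in\R_+^d$, $d\ge2$, be the vector of price relatives, with coordinates $X_j$, and let $X^{(1)},\dots,X^{(n)}$ be independent copies. Write $\Delta_d$ for the probability simplex and $e_j$ for its vertices. For a nondecreasing concave utility $u$, put
\[
U(w)=\E\,u(w^\top X),\qquad U_n(w)=\frac1n\sum_{i=1}^n u(w^\top X^{(i)}).
\]
Let $w^*$ maximize $U$ over $\Delta_d$, and let $Z^*=w^{*\top}X$ be the optimal wealth. A budget $R\ne1$ is covered by replacing $u(z)$ with $u(Rz)$. The estimator in \eqref{eq:old} solves
\begin{equation}\label{eq:l1}
\max\{U_n(w)-\lambda\|w\|_1:\ w\in\R_+^d,\ \|w\|_1\le1\}.
\end{equation}
Its need for light tails is real. In a large universe, some asset jumps on every day of the sample, and an $l_1$ penalty does not discourage spreading the budget over these past winners.

\begin{proposition}[Failure of $l_1$ Regularization]\label{prop:fail}
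Let $u$ be concave and continuously differentiable on $[0,\infty)$ with $u'>0$. Let $q\ge1$, $n\ge2$ and $d\ge1+4(2n)^q\log n$. There is a market with $\max_j\E X_j^q\le1$, $w^*=e_1$, and
\[
U(w^*)-U(w)\ge \tfrac14u'(1)\|w-w^*\|_2^2\qquad(w\in\Delta_d),
\]
in which the following holds with probability at least $1-1/n$. For every $\lambda\ge0$, every solution of \eqref{eq:l1} gives weight zero to the first asset, and so has error at least $1$.
\end{proposition}

For logarithmic or exponential utility, Theorem \ref{thm:main} gives an error of order $\sqrt{\log(d/\delta)/n}$ in the same market. Thus limiting the number of holdings has a statistical role in addition to saving costs.

\section{Statistical Methodology}

\subsection{Sparsity-Induced Portfolios}

Throughout, $\lesssim$ hides a universal constant. Define $\Psi(0)=0$, $\Psi(k)=k\log(ed/k)$ for $0<k\le d$, and $\Psi(k)=k$ for $k>d$. This function is increasing, and it satisfies $\Psi(k)\ge k$, $\Psi(ak)\le a\Psi(k)$ for $a\ge1$, and $\binom dk\le e^{\Psi(k)}$.

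\begin{assumption}\label{ass}
Let $\cI$ be $[0,\infty)$ or an interval $[0,B]$.
\begin{enumerate}
\item[(a)] Each $X_j$ takes values in $\cI$ and has a finite mean.
\item[(b)] The utility $u$ is nondecreasing and continuously differentiable on $\cI$, with $L=u'(0)>0$, and $e^{\beta u}$ is concave on $\cI$ for a given $\beta>0$.
\item[(c)] On $\cI$, the utility is either quadratic or of the form $u(z)=u(0)+bz+\int_0^\infty(1-e^{-az})\rho(da)$, where $b\ge0$ and $\rho$ is a measure with $\int(a+a^2)\rho(da)<\infty$. We write $H=-u''(0)$.
\item[(d)] For some $\kappa\ge0$, we have $U(w^*)-U(w)\ge\kappa\|w-w^*\|_2^2$ for all $w\in\Delta_d$.
\end{enumerate}
\end{assumption}

Part (a) is a standing assumption of \citet{DGW}. For smooth $u$, part (b) says that $-u''\ge\beta(u')^2$. The integral form in (c) is the mixed risk aversion of \citet{CP}. Both parts concern only the investor's preferences, and Section \ref{sec:cases} verifies them for the common utilities.

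Part (d) is restricted strong convexity in integrated form. \citet{DGW} state their condition for the Hessian at $w^*$, and use it in their proof as a quadratic lower bound on the Taylor remainder over a cone. That lower bound implies (d). Indeed, if $S$ is the support of $w^*$, then every $w\in\Delta_d$ satisfies $\|(w-w^*)_{S^c}\|_1\le\|(w-w^*)_S\|_1$, so $w-w^*$ lies in their cone, and the first-order term has the right sign by optimality.

The only other feature of the market in our bounds is the \emph{dispersion of the held assets},
\begin{equation}\label{eq:V}
V=H\max_{j:\,w_j^*>0}\E\,\frac{(X_j-Z^*)^2}{1\vee\beta LZ^*}.
\end{equation}
Finiteness of $V$ is automatic. A held asset satisfies $X_j\le Z^*/w_j^*$, so $(X_j-Z^*)^2\le Z^*(X_j/w_j^*+Z^*)$, and the expectation in \eqref{eq:V} is at most $(\E X_j/w^*_j+\E Z^*)/(\beta L)$. Often $V$ is much smaller. For example, if the held assets are $X_j=F\varepsilon_j$ with $\varepsilon_j\in[1/2,2]$, then $V\le 9H\E F/(2\beta L)$, even when the common factor $F$ has infinite variance.

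One proof covers several measures of error.

\begin{definition}[Discrepancy]
A function $\Phi:\R^d\to[0,\infty)$ is a discrepancy if $\Phi(a\pm b)\le2\Phi(a)+2\Phi(b)$ for all $a,b$, and $\Phi(w-w^*)\le U(w^*)-U(w)$ for all $w\in\Delta_d$.
\end{definition}

Under (d), $\kappa\|\cdot\|_2^2$ is a discrepancy. Lemma \ref{lem:num} shows that (a) and (b) alone provide another one, a robust tracking error:
\begin{equation}\label{eq:phi0}
\Phi_0(v)=\frac1{2\beta}\,\E\,\chi\big(\beta u'(Z^*)v^\top X\big),\qquad \chi(y)=\frac{y^2}{1+|y|}.
\end{equation}

\subsection{Algorithm}

A \emph{forward step} from a set $T\subseteq[d]$ is defined as follows. For each $j\in[d]$, maximize $U_n$ to within $1/(\beta n)$ over the portfolios supported on $T\cup\{j\}$. Return the best of these $d$ portfolios, and add the corresponding $j$ to $T$. Let $\FS_m(T)$ be the portfolio returned by the last of $2m$ successive forward steps started from $T$. It holds at most $|T|+2m$ assets.

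\begin{algorithm}[h]
\caption{Forward Selection with Pruning.}\label{alg}
\begin{enumerate}
\item For each $s\in\{0,\dots,d\}$ and $m\in\{1,\dots,d\}$, set $T_0=\{1,\dots,s\}$, and for $r=1,\dots,\lceil\log_2n\rceil+1$:
\begin{itemize}
\item compute $w^{(r)}=\FS_m(T_{r-1})$;
\item let $T_r$ index the $s$ largest entries of $w^{(r)}$, with ties broken by index.
\end{itemize}
Put the last portfolio $w^{(r)}$ in a list $\mathcal W$.
\item Output a maximizer $\hat w$ of $U_n(w)-62\,\Psi(\|w\|_0)/(\beta n)$ over $w\in\mathcal W$.
\end{enumerate}
\end{algorithm}

Algorithm \ref{alg} uses only the data, $u$ and $\beta$. It solves $O(d^4\log(2n))$ concave programs over simplices. By the ellipsoid method, each takes a number of arithmetic operations and evaluations of $u,u'$ that is polynomial in $n$, $d$ and $\log(2+\beta L\max_{i,j}X^{(i)}_j)$.

\subsection{Estimation Error}

The following is the main result.

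\begin{theorem}[Coefficient Error without Tail Conditions]\label{thm:main}
Suppose that Assumption \ref{ass} holds with $\kappa>0$, and that $\|w^*\|_0\le s\le d$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, the output of Algorithm \ref{alg} satisfies
\[
\|\hat w-w^*\|_2^2\lesssim\frac{(1+V/\kappa)\,s\log(ed/s)+\log(4/\delta)}{\beta\kappa n}
\]
and $\Psi(\|\hat w\|_0)\lesssim(1+V/\kappa)\Psi(s)+\log(4/\delta)$.
\end{theorem}

There is no minimum sample size and no condition on the smallest nonzero weight. If at most $s$ assets may be held, keep the $s$ largest weights of $\hat w$ and share the remaining budget equally among them. This is a Euclidean projection onto the $s$-sparse part of $\Delta_d$ \citep{KBCK}, so it at most doubles the error.

Theorem \ref{thm:main} is a special case of a bound that does not require $w^*$ to be sparse. Let $\tau_s$ be the total weight of $w^*$ outside its $s$ largest entries, so that $\tau_0=1$.

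\begin{theorem}[Oracle Inequality]\label{thm:oracle}
Suppose that Assumption \ref{ass} holds. Fix integers $0\le s\le d$ and $m\ge1$ with $\kappa m\ge896\,sV$. With probability at least $1-\delta$, every discrepancy $\Phi$ satisfies
\[
\frac{\Phi(\hat w-w^*)}{56}+\frac{\Psi(\|\hat w\|_0)}{\beta n}\le\frac{8V\tau_s^2}{m}+257\,\frac{\Psi(s+m)+\log(4/\delta)}{\beta n}.
\]
\end{theorem}

The choice $s=0$ requires neither sparsity nor curvature.

\begin{corollary}[Portfolio Performance]\label{cor}
Under Assumption \ref{ass}(a)--(c), with probability at least $1-\delta$, every discrepancy $\Phi$, and in particular the tracking error \eqref{eq:phi0}, satisfies
\[
\Phi(\hat w-w^*)\lesssim\sqrt{\frac{V\log(ed)}{\beta n}}+\frac{\log(4d/\delta)}{\beta n}.
\]
\end{corollary}

For fixed $V$, $\beta$ and $\kappa>0$, the weights are therefore estimated consistently whenever $\log d=o(n)$, however many assets $w^*$ holds.

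\subsection{Optimality}

If computation is unrestricted, the dispersion disappears from the bound.

\begin{proposition}[Exact Cardinality Constraint]\label{prop:exact}
Suppose that Assumption \ref{ass}(a), (b) and (d) hold with $\kappa>0$, and that $\|w^*\|_0\le s\le d$. With probability at least $1-\delta$, every maximizer $\tilde w$ of $U_n$ over $\{w\in\Delta_d:\|w\|_0\le s\}$ satisfies
\[
\|\tilde w-w^*\|_2^2\lesssim\frac{s\log(ed/s)+\log(2/\delta)}{\beta\kappa n}.
\]
\end{proposition}

The next theorem applies to each utility separately, and does not assume parts (b) or (c).

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $u$ be nondecreasing and concave on $\cI$, and twice continuously differentiable near an interior point $z_0$, with $u'(z_0)>0>u''(z_0)$. Put $\beta_0=-u''(z_0)/u'(z_0)^2$. There are a universal $c>0$ and a number $\kappa_0=\kappa_0(u,z_0)>0$ with the following property. For all $0<\kappa\le\kappa_0$, $2\le s\le d$, $n\ge1$, $0<\delta\le1/8$, and every estimator $\tilde w$, there is a market with bounded price relatives such that
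\begin{enumerate}
\item[(i)] $\|w^*\|_0\le s$, Assumption \ref{ass}(d) holds with this $\kappa$, and $\max_j\E(X_j-Z^*)^2\le32\kappa/|u''(z_0)|$;
\item[(ii)] with probability at least $\delta$,
\[
\|\tilde w-w^*\|_2^2\ge c\min\Big\{\frac{s\log(ed/s)+\log(1/\delta)}{\beta_0\kappa n},\ \frac1s\Big\}.
\]
\end{enumerate}
\end{theorem}

For logarithmic, exponential and quadratic utility, a point $z_0$ near zero has $\beta_0\le2\beta$ and $|u''(z_0)|\ge H/2$, with $\beta$ as in Table \ref{tab}. The markets in Theorem \ref{thm:lower} then have $V\le64\kappa$. Suppose that $\kappa\le\kappa_0$ and that the first term of the minimum is the smaller one. Then Algorithm \ref{alg} is minimax optimal, jointly in $s,d,n,\delta$ and $\kappa$, over markets with $V\le64\kappa$. The estimator of Proposition \ref{prop:exact} is minimax optimal with no restriction on $V$.

The theorem also explains Assumption \ref{ass}(b). Suppose that $u$ is smooth with $u''<0<u'$, and that $e^{\beta u}$ is concave for no $\beta>0$. Then $\beta_0$ can be made arbitrarily small. Consequently, no estimator obeys a bound $C_u\{\Psi(s)+\log(1/\delta)\}/(\kappa n)$ in all markets with a constant $C_u$ that depends only on $u$.

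\section{Notable Particular Cases}\label{sec:cases}

Table \ref{tab} lists utilities that satisfy Assumption \ref{ass}(b) and (c). For the logarithmic and power utilities, take $\rho(da)=a^{\gamma-2}e^{-a\eta}da/\Gamma(\gamma)$, with $\gamma=1$ in the logarithmic case. If $X_j\ge\eta_{\min}>0$, as in \citet{DGW}, subtracting $\eta_{\min}$ from every asset and adding it to the argument of $u$ also covers $\eta=0$.

\begin{table}[h]\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Utility} & $u(z)$ & $\cI$ & $\beta$\\
\midrule
Logarithmic & $\log(z+\eta)$ & $[0,\infty)$ & $1$\\
Exponential & $1-e^{-az}$ & $[0,\infty)$ & $1$\\
Quadratic & $\eta z-az^2/2$ & $[0,\eta/a]$ & $a/\eta^2$\\
Power, $\gamma>1$ & $(z+\eta)^{1-\gamma}/(1-\gamma)$ & $[0,\infty)$ & $\gamma\eta^{\gamma-1}$\\
Power, $0<\gamma<1$ & $(z+\eta)^{1-\gamma}/(1-\gamma)$ & $[0,B]$ & $\gamma(B+\eta)^{\gamma-1}$\\
\bottomrule
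\end{tabular}
\caption{Admissible utilities, with $a,\eta>0$. In the first four rows, $H=\beta L^2$.}\label{tab}
\end{table}

To compare with \eqref{eq:old}, take one of the first four rows and suppose that $\E(X_j-\nu)^2\le\sigma^2$ for all $j$, as is the case for $\sigma$-sub-Gaussian assets. Then $V\le4H\sigma^2$. Evaluating the Hessian condition of \citet{DGW} in the direction $e_1-e_2$ shows that their constant satisfies $\kappa\le2H\sigma^2$. Since $H=\beta L^2$, Theorem \ref{thm:main} gives
\[
\|\hat w-w^*\|_2\lesssim\frac{L\sigma}{\kappa}\sqrt{\frac{s\log(ed/s)+\log(4/\delta)}{n}}.
\]
So the weaker assumptions cost nothing in the leading factor. The factor $\nu\vee1$ is gone, $\log d$ becomes $\log(ed/s)$, and the confidence term is no longer multiplied by $s$.

\section{Conclusion}

A sparse optimal portfolio can be estimated in polynomial time at the rate $\sqrt{\{s\log(ed/s)+\log(1/\delta)\}/n}$ when the assets have only finite means. The tails of the assets that the optimal portfolio does not hold play no part in the bound.

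The result has limits. Our class of utilities is narrower than the Lipschitz class in \eqref{eq:old}. For example, power utility with $\gamma<1$ is covered only for bounded price relatives, and Theorem \ref{thm:lower} shows that some such restriction is unavoidable for a bound like Proposition \ref{prop:exact}. The polynomial-time bound exceeds that of Proposition \ref{prop:exact} by a factor of at most $1+V/\kappa$, and we do not know whether this factor can be removed. A similar gap in sparse regression has a computational explanation \citep{ZWJ}. Finally, the observations are assumed independent, the constants are conservative, and we make no claim about empirical performance.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

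\section{Failure of $l_1$ Regularization}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Let $X_1=1$. Independently for $j\ge2$, let $X_j=2n$ with probability $p=\frac12(2n)^{-q}$, and $X_j=0$ otherwise. Then $\E X_j^q=1/2$ and $\E X_j\le1/2$ for $j\ge2$. For $w\in\Delta_d$, concavity gives
\[
U(e_1)-U(w)\ge u'(1)(1-w^\top\E X)\ge\tfrac12u'(1)(1-w_1)\ge\tfrac14u'(1)\|w-e_1\|_2^2.
\]
With probability at least $1-ne^{-p(d-1)}\ge1-1/n$, on each of the $n$ days some asset pays $2n$. Work on this event, and take a feasible $w$ with $w_1>0$. Put $Z_l=w^\top X^{(l)}$, let $i$ minimize $Z_i$, and let asset $j$ pay $2n$ on day $i$. The derivative of $U_n$ at $w$ in the feasible direction $e_j-e_1$ is
\[
\frac1n\sum_{l=1}^nu'(Z_l)(X_j^{(l)}-1)\ge2u'(Z_i)-\max_lu'(Z_l)=u'(Z_i)>0.
\]
This direction preserves $\|w\|_1$, so $w$ solves \eqref{eq:l1} for no $\lambda$.
\end{proof}

\section{In-Sample Gains of Sparse Portfolios}

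This section uses only Assumption \ref{ass}(a) and (b). For $w\in\Delta_d$, let
\[
R_w=\exp\{\beta u(w^\top X)-\beta u(Z^*)\}.
\]
The bound $\E R_w\le1$ below is classical for logarithmic utility \citep{BC}, and is the central condition of \citet{vE}.

\begin{lemma}[First-Order Optimality]\label{lem:num}
For every $w\in\Delta_d$, we have $\E R_w\le1$ and $R_{(w^*+w)/2}\ge1/2$. The function $\Phi_0$ is a discrepancy. Any $\kappa$ in Assumption \ref{ass}(d) satisfies $\kappa\le12/\beta$.
\end{lemma}

\begin{proof}
The function $u$ is concave with $0\le u'\le L$, and the means are finite, so $U$ can be differentiated under the expectation. Optimality of $w^*$ gives $\E Y_w\le0$ for $Y_w=\beta u'(Z^*)(w-w^*)^\top X$. Concavity of $e^{\beta u}$ gives $0<R_w\le1+Y_w$ and $R_{(w^*+w)/2}\ge(1+R_w)/2$. This proves the first two claims.

For $y>-1$, we have $y-\log(1+y)=\int_0^y t(1+t)^{-1}dt\ge\chi(y)/2$. Hence
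\[
\beta\{U(w^*)-U(w)\}=-\E\log R_w\ge\E\{Y_w-\log(1+Y_w)\}\ge\beta\Phi_0(w-w^*).
\]
On $(0,\infty)$, $\sqrt{\chi(y)}$ increases and $\sqrt{\chi(y)}/y$ decreases. So the even function $\sqrt\chi$ is subadditive, and $\chi(a\pm b)\le2\chi(a)+2\chi(b)$.

Finally, choose $j$ with $w_j^*\le1/2$ and put $v=(w^*+e_j)/2$. Then $\|v-w^*\|_2\ge1/4$ and $\beta\{U(w^*)-U(v)\}\le\log2$. Thus $\beta\kappa\le16\log2\le12$.
\end{proof}

\begin{lemma}[Uniform Comparison]\label{lem:unif}
With probability at least $1-\delta$, for all $w\in\Delta_d$ and all discrepancies $\Phi$,
\[
U_n(w)-U_n(w^*)+\frac{\Phi(w-w^*)}{56}\le\frac{61\Psi(\|w\|_0)+16\log(2/\delta)}{\beta n}.
\]
\end{lemma}

\begin{proof}
Define
\[
G(v)=\beta n\{U_n(v)-U_n(w^*)\},\qquad D(v)=\beta n\{U(w^*)-U(v)\}.
\]
Then $G$ is concave, $D$ is convex and nonnegative, and both vanish at $w^*$. Fix $T\subseteq[d]$ with $|T|=k\ge1$. Let $K$ be the convex hull of $w^*$ and the points $(w^*+e_j)/2$, $j\in T$. It has dimension $q\le k$. Integrals over $K$ use Lebesgue measure on its affine hull, or a unit mass if $q=0$.

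\emph{Step 1: exponential moments.} Let $v\in K$ and $f=\log R_v$. By Lemma \ref{lem:num}, $f\ge-\log2$ and $\E e^f\le1$. Also $\E f=-D(v)/n$. With $\psi(x)=e^x-1-x$, it follows that $\E\psi(f)\le D(v)/n$. Comparing second derivatives shows that
\[
\psi(x/2)\le\tfrac{\sqrt2}{4}\psi(x),\qquad\psi(-x)\le4\psi(x)\qquad(x\ge-\log2).
\]
Since $\frac12-\frac{\sqrt2}4>\frac17$, we get $\E e^{f/2}\le1-D(v)/(7n)$ and $\E e^{-f}\le1+5D(v)/n$. Independence, and Jensen's inequality for the second bound, give
\begin{equation}\label{eq:mgf}
\E e^{G(v)/2}\le e^{-D(v)/7},\qquad\E e^{-G(v)/4}\le e^{5D(v)/4}.
\end{equation}

\emph{Step 2: a ratio of integrals.} Let $\cZ(a)=\int_Ke^{-aD}$. For $0<a<b$, the map $v\mapsto v'=w^*+(a/b)(v-w^*)$ sends $K$ into $K$, has Jacobian $(a/b)^q$, and satisfies $bD(v')\le aD(v)$. Hence $\cZ(a)\le(b/a)^q\cZ(b)$, and in particular $\cZ(1/14)\le18^q\cZ(9/7)$. Set
\[
A_1=\int_Ke^{G/2+D/14},\qquad A_2=\int_Ke^{G/4-D/56},\qquad A_3=\int_Ke^{-G/4+D/56-18D/7}.
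\]
By \eqref{eq:mgf}, $\E A_1\le\cZ(1/14)$ and $\E A_3\le\cZ(73/56)\le\cZ(9/7)$. By Cauchy--Schwarz, $\cZ(9/7)^2\le A_2A_3$. Apply Markov's inequality to $A_1$ and $A_3$. With probability at least $1-2e^{-t}$, we have $A_1\le e^t\cZ(1/14)$ and $A_2\ge e^{-t}\cZ(9/7)$, so that
\begin{equation}\label{eq:ratio}
A_1/A_2\le e^{2t}18^q.
\end{equation}

\emph{Step 3: from integrals to points.} Let $\Phi$ be a discrepancy, and write $\phi(v)=\beta n\Phi(v-w^*)\le D(v)$. Let $w\in\Delta_d$ be supported on $T$, and put $v_0=(w^*+w)/2\in K$. For $v\in K$, put $v'=(v_0+v)/2\in K$. Since $v_0-w^*=2(v'-w^*)-(v-w^*)$,
\[
\phi(v_0)\le8\phi(v')+2\phi(v)\le8D(v')+2D(v).
\]
Also $G(v')\ge\{G(v_0)+G(v)\}/2$. Restricting $A_1$ to the image of $v\mapsto v'$ therefore gives
\[
A_1\ge2^{-q}\exp\{G(v_0)/4+\phi(v_0)/112\}\,A_2.
\]
Now use \eqref{eq:ratio}, together with $G(v_0)\ge G(w)/2$ and $\phi(v_0)\ge\phi(w)/4$, to obtain
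\[
G(w)+\phi(w)/56\le16t+8q\log36\le16t+29k.
\]
Take $t=\Psi(k)+k+\log(2/\delta)$. The event \eqref{eq:ratio} does not depend on $w$ or $\Phi$, and it fails for some $T$ with probability at most $\sum_{k\ge1}\delta e^{-k}\le\delta$. The claim follows from $k\le\Psi(k)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
The portfolio $w^*$ is feasible, so $U_n(\tilde w)\ge U_n(w^*)$. Apply Lemma \ref{lem:unif} with $\Phi=\kappa\|\cdot\|_2^2$.
\end{proof}

\section{Forward Selection}

\subsection{A One-Step Inequality}

\begin{lemma}[Diminishing Returns]\label{lem:step}
Suppose that Assumption \ref{ass}(b) and (c) hold. Let $Z$ take finitely many values in $\cI$, with mean $y$ and variance $v$. For every $z\in\cI$ and every integer $N\ge1$,
\[
\E\,u\Big(\big(1-\tfrac1N\big)z+\tfrac1NZ\Big)\ge\big(1-\tfrac1N\big)u(z)+\frac1N\bigg\{u(y)-\frac1\beta\log\Big(1+\frac{\beta Hv}{N(1\vee\beta Ly)}\Big)\bigg\}.
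\]
\end{lemma}

\begin{proof}
Let $\bar Z$ be the average of $N$ independent copies of $Z$. It has mean $y$ and variance $\bar v=v/N$. We first show that
\begin{equation}\label{eq:mix}
\E\,u\big((1-1/N)z+Z/N\big)\ge(1-1/N)u(z)+\E u(\bar Z)/N.
\end{equation}
This inequality is linear in $u$, and is an equality for affine $u$. For $u(z)=-e^{-az}$, it follows from the weighted arithmetic--geometric mean inequality:
\[
\E e^{-a\{(1-1/N)z+Z/N\}}=(e^{-az})^{1-1/N}(\E e^{-a\bar Z})^{1/N}\le(1-1/N)e^{-az}+\E e^{-a\bar Z}/N.
\]
For $u(z)=-z^2$, the variance terms on the two sides agree, and the rest is convexity of the square. Thus \eqref{eq:mix} holds under (c).

It remains to show that the Jensen gap $J=\beta\{u(y)-\E u(\bar Z)\}\ge0$ satisfies
\begin{equation}\label{eq:gap}
e^J-1\le\frac{\beta H\bar v}{1\vee\beta Ly}.
\end{equation}
We may assume $y>0$. Put $g=\beta\{u(y)-u(0)\}$. Monotonicity gives $J\le g$. Concavity of $e^{\beta u}$ gives $e^g-1\le\beta Ly$ and $\beta L^2\le H$. Under (c), $-u''$ is nonincreasing, so for $t\in\cI$,
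\begin{align*}
u(y)+u'(y)(t-y)-u(t)&=(t-y)^2\int_0^1(1-r)\{-u''(y+r(t-y))\}\,dr\\
&\le(t-y)^2\int_0^1(1-r)\{-u''(y-ry)\}\,dr.
\end{align*}
The last integral is at most $H/2$. It also equals $\{u(y)-u(0)-yu'(y)\}/y^2\le g/(\beta y^2)$. Taking $t=\bar Z$ and averaging, we obtain
\[
J\le\beta H\bar v/2,\qquad J\le g\min\{1,\bar v/y^2\}.
\]
If $\beta Ly\le1$, then $J\le g\le\log2$, and so $e^J-1\le2J\le\beta H\bar v$. If $\beta Ly>1$, convexity of the exponential gives
\[
e^J-1\le\min\{1,\bar v/y^2\}(e^g-1)\le\frac{\beta L\bar v}{y}\le\frac{\beta H\bar v}{\beta Ly}.
\]
This proves \eqref{eq:gap}, and the lemma follows from \eqref{eq:mix}.
\end{proof}

\subsection{In-Sample Shortfall}

For $T\subseteq[d]$, let $\mu(T)=\sum_{j\notin T}w_j^*$ be the optimal weight that $T$ misses. Define
\[
Q_T(x)=\frac{\beta H\mu(T)}{1\vee\beta Lw^{*\top}x}\sum_{j\notin T}w_j^*(x_j-w^{*\top}x)^2.
\]
By \eqref{eq:V}, $\E Q_T(X)\le\beta V\mu(T)^2$.

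\begin{lemma}[Shortfall of Forward Selection]\label{lem:fs}
For every sample, every $T\subseteq[d]$ and every $m\ge1$,
\begin{equation}\label{eq:path}
\beta\{U_n(w^*)-U_n(\FS_m(T))\}\le\frac1n\sum_{i=1}^n\log\Big(1+\frac{2Q_T(X^{(i)})}m\Big)+\frac{2m}n.
\end{equation}
Consequently, for fixed $s$ and $m$, with probability at least $1-\delta$, all sets $T$ of size $s$ satisfy
\begin{equation}\label{eq:short}
U_n(w^*)-U_n(\FS_m(T))\le\frac{2V\mu(T)^2}m+\frac{\Psi(s)+\log(1/\delta)+2m}{\beta n}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\mu=\mu(T)$, and let $w^*_T$ be $w^*$ with its entries outside $T$ set to zero. Define a random portfolio $\xi$ that equals $w_T^*+\mu e_j$ with probability $w_j^*/\mu$, for $j\notin T$. If $\mu=0$, take $\xi=w^*$. Then $\xi$ has mean $w^*$, it holds at most one asset outside $T$, and for fixed $x$,
\[
\mathrm{Var}_\xi(\xi^\top x)\le\mu\sum_{j\notin T}w_j^*(x_j-w^{*\top}x)^2.
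\]

Let $w_k$ be the portfolio after $k$ forward steps, and let $\epsilon_k=\beta\{U_n(w^*)-U_n(w_k)\}$. Each realization of $(1-1/N)w_{k-1}+\xi/N$ is feasible for one of the $d$ programs solved in step $k$. So $U_n(w_k)$ is at least the average of $U_n$ over these realizations, minus $1/(\beta n)$. Applying Lemma \ref{lem:step} to each observation gives
\[
\epsilon_k\le\Big(1-\frac1N\Big)\epsilon_{k-1}+\frac{\ell_N}N+\frac1n,\qquad\ell_N=\frac1n\sum_{i=1}^n\log\Big(1+\frac{Q_T(X^{(i)})}N\Big).
\]
Use the value $N$ in steps $2N-1$ and $2N$. In the first step $N=1$, so no initial portfolio is needed. We get
\[
N^2\epsilon_{2N}\le(N-1)^2\epsilon_{2N-2}+(2N-1)\ell_N+2N^2/n.
\]
Summing over $N\le m$ gives $\epsilon_{2m}\le\sum_{N=1}^m\omega_N\ell_N+2m/n$, where $\omega_N=(2N-1)/m^2$. These weights sum to one, and $\sum_N\omega_N/N\le2/m$. Concavity of the logarithm now yields \eqref{eq:path}.

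For fixed $T$, the product $\prod_i\{1+2Q_T(X^{(i)})/m\}$ has mean at most $\exp\{2n\beta V\mu(T)^2/m\}$. Markov's inequality and a union bound over at most $e^{\Psi(s)}$ sets give \eqref{eq:short}.
\end{proof}

\subsection{Pruning}

\begin{lemma}[Missed Weight]\label{lem:prune}
If $T$ indexes the $s$ largest entries of $w\in\Delta_d$, then $\mu(T)\le\tau_s+\sqrt{2s}\,\|w-w^*\|_2$.
\end{lemma}

\begin{proof}
Let $S$ index the $s$ largest entries of $w^*$. The sets $S\setminus T$ and $T\setminus S$ have equal size, so $\sum_{S\setminus T}w_j\le\sum_{T\setminus S}w_j$. Therefore
\[
\mu(T)-\tau_s=\sum_{j\in S\setminus T}w_j^*-\sum_{j\in T\setminus S}w_j^*\le\sum_{j\in S\setminus T}(w_j^*-w_j)+\sum_{j\in T\setminus S}(w_j-w_j^*).
\]
There are at most $2s$ terms, and Cauchy--Schwarz completes the proof.
\end{proof}

\section{Estimation Error}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
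Put $\cE=\{\Psi(s+m)+\log(4/\delta)\}/(\beta n)$. Work on the event, of probability at least $1-\delta$, on which Lemma \ref{lem:unif} and \eqref{eq:short} both hold with $\delta/2$ in place of $\delta$. Both statements are uniform, so they apply to the data-dependent sets and portfolios of Algorithm \ref{alg}.

\emph{Step 1: the list contains a good candidate.} We claim that some $w'\in\mathcal W$ satisfies
\begin{equation}\label{eq:cand}
\|w'\|_0\le s+2m,\qquad U_n(w^*)-U_n(w')\le8V\tau_s^2/m+133\,\cE.
\end{equation}
If $m>d$, take the candidate produced by the pair $(d,1)$. It maximizes $U_n$ over $\Delta_d$ to within $1/(\beta n)\le\cE$.

If $m\le d$, consider the run for the pair $(s,m)$, and let $a_r=V\mu(T_r)^2/m$. By \eqref{eq:short},
\begin{equation}\label{eq:round}
U_n(w^*)-U_n(w^{(r)})\le2a_{r-1}+3\cE.
\end{equation}
If $sV=0$, then $a_r=V\tau_s^2/m$ for all $r$, and \eqref{eq:cand} follows. Otherwise $\kappa>0$. Since $\|w^{(r)}\|_0\le s+2m$ and $\Psi(s+2m)\le2\Psi(s+m)$, Lemma \ref{lem:unif} and \eqref{eq:round} give
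\[
\frac\kappa{56}\|w^{(r)}-w^*\|_2^2\le2a_{r-1}+125\,\cE.
\]
By Lemma \ref{lem:prune}, $\mu(T_r)^2\le2\tau_s^2+4s\|w^{(r)}-w^*\|_2^2$. Using $\kappa m\ge896\,sV$, we find
\[
a_r\le\frac{2V\tau_s^2}m+\frac{224\,sV}{\kappa m}(2a_{r-1}+125\,\cE)\le\frac{a_{r-1}}2+\frac{2V\tau_s^2}m+32\,\cE.
\]
By Lemma \ref{lem:num}, $a_0\le V/m\le\kappa/896\le1/\beta$. For $r_0=\lceil\log_2n\rceil$, we thus have $2^{-r_0}a_0\le\cE$, and iteration gives $a_{r_0}\le4V\tau_s^2/m+65\,\cE$. Now \eqref{eq:round} with $r=r_0+1$ proves \eqref{eq:cand}.

\emph{Step 2: the selection is accurate.} Let $\hat k=\|\hat w\|_0$. The definition of $\hat w$ and \eqref{eq:cand} give
\[
U_n(\hat w)-U_n(w^*)\ge\frac{62\Psi(\hat k)-124\Psi(s+m)}{\beta n}-\frac{8V\tau_s^2}m-133\,\cE.
\]
Lemma \ref{lem:unif} gives
\[
U_n(\hat w)-U_n(w^*)\le\frac{61\Psi(\hat k)+16\log(4/\delta)}{\beta n}-\frac{\Phi(\hat w-w^*)}{56}.
\]
Combining the two inequalities proves the theorem.
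\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\tau_s=0$. Apply Theorem \ref{thm:oracle} with $\Phi=\kappa\|\cdot\|_2^2$ and $m=1\vee\lceil896\,sV/\kappa\rceil$. Then $s+m\le(2+896V/\kappa)s$, so $\Psi(s+m)\le(2+896V/\kappa)\Psi(s)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Assumption \ref{ass}(d) always holds with $\kappa=0$. Apply Theorem \ref{thm:oracle} with $s=0$ and $m=1\vee\lceil\sqrt{\beta Vn/\log(ed)}\rceil$, and use $\Psi(m)\le m\log(ed)$.
\end{proof}

\section{Lower Bound}

We use three standard facts \citep{Tsy,RH}.
\begin{itemize}
\item (Bretagnolle--Huber) The two error probabilities of any test between $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.
\item (Fano) If $M\ge2$ laws have pairwise divergences at most $\alpha$, then any test among them errs with probability at least $1-(\alpha+\log2)/\log M$ under one of them.
\item (Sparse Varshamov--Gilbert) For $1\le k\le d'/8$, there are $M$ vectors in $\{0,1\}^{d'}$, each with $k$ ones, with pairwise Hamming distances at least $k/2$ and $\log M\ge\frac k8\log(1+\frac{d'}{2k})$.
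\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $a=-u''(z_0)$, $b=u'(z_0)$ and $h=\sqrt{8\kappa/a}$. Choose $\kappa_0$ so small that $[z_0-h,z_0+h]\subset\cI$, and that on this interval $a/2\le-u''\le2a$ and $b/\sqrt2\le u'\le\sqrt2\,b$.

\emph{Step 1: the markets.} Under $P_0$, let $X_j=z_0+h\zeta_j$ with independent uniform signs $\zeta_j$. For $v\in\Delta_d$, let $P_v$ have density $c_v/u'(v^\top X)$ with respect to $P_0$, where $c_v$ is the normalizing constant. This density lies in $[1/2,2]$. For $w\in\Delta_d$, we have $(w-v)^\top X=h(w-v)^\top\zeta$, and hence
\[
\E_v\{u'(v^\top X)(w-v)^\top X\}=c_vh\,\E_0(w-v)^\top\zeta=0.
\]
Taylor's formula then gives
\[
\E_v\{u(v^\top X)-u(w^\top X)\}\ge\frac a4\,\E_v\{(w-v)^\top X\}^2\ge\frac{ah^2}8\|w-v\|_2^2=\kappa\|w-v\|_2^2.
\]
So $w^*=v$ under $P_v$, and Assumption \ref{ass}(d) holds. Also $(X_j-Z^*)^2\le4h^2=32\kappa/a$. This proves (i) whenever $\|v\|_0\le s$.

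\emph{Step 2: divergences.} Let $F=\log u'(w^\top X)-\log u'(v^\top X)$. Then $|F|\le\log2$ and $|F|\le2\sqrt2\,(a/b)h\,|(w-v)^\top\zeta|$. Since $dP_w/dP_v=e^{-F}/\E_ve^{-F}$,
\[
\mathrm{KL}(P_v\|P_w)=\E_vF+\log\E_ve^{-F}\le\E_v(e^{-F}-1+F)\le\E_vF^2\le128\,\beta_0\kappa\|w-v\|_2^2.
\]

\emph{Step 3: the confidence term.} Take $v=e_1$ and $w=(1-\epsilon)e_1+\epsilon e_2$, with
\[
\epsilon^2=\min\Big\{1,\frac{\log(1/(4\delta))}{256\,\beta_0\kappa n}\Big\}.
\]
The divergence between the sample laws is at most $\log(1/(4\delta))$. By the Bretagnolle--Huber inequality, in one of the two markets the squared error is at least $\epsilon^2/2$ with probability at least $\delta$. For $\delta\le1/8$, we have $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. This proves the theorem when $\Psi(s)$ is at most a universal constant.

\emph{Step 4: the sparsity term.} Otherwise $d\ge\Psi(s)$ is large. Put $k=\min\{s-1,\lfloor(d-1)/8\rfloor\}\ge s/16$, and take the Varshamov--Gilbert vectors $\omega\in\{0,1\}^{d-1}$. Their number satisfies $\log M\gtrsim\Psi(k)\ge\Psi(s)/16$, so we may assume $M\ge4$. Define the $s$-sparse portfolios
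\[
v_\omega=(1-k\epsilon)e_1+\epsilon\,(0,\omega),\qquad\epsilon^2=\min\Big\{\frac1{k^2},\frac{\log M}{1024\,\beta_0\kappa nk}\Big\}.
\]
Their pairwise squared distances lie in $[k\epsilon^2/2,\,2k\epsilon^2]$. By Step 2, the divergences between the sample laws are at most $\frac14\log M$. By Fano's inequality, in one of these markets the squared error is at least
\[
\frac{k\epsilon^2}8\gtrsim\min\Big\{\frac1s,\frac{\Psi(s)}{\beta_0\kappa n}\Big\}
\]
with probability at least $1/4\ge\delta$. Taking the larger of the bounds from Steps 3 and 4 proves (ii).
\end{proof}

\end{document}
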